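\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\iseg}[1]{\llbracket #1\rrbracket}
\newcommand{\norm}[1]{\|#1\|}
\def\ba{\mathbf{a}}\def\bb{\mathbf{b}}\def\be{\mathbf{e}}
\def\bh{\mathbf{h}}\def\bi{\mathbf{i}}\def\bj{\mathbf{j}}
\def\bs{\mathbf{s}}\def\bt{\mathbf{t}}\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}\def\bx{\mathbf{x}}\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\bA{\mathbf{A}}\def\bB{\mathbf{B}}\def\bD{\mathbf{D}}
\def\bE{\mathbf{E}}\def\bT{\mathbf{T}}\def\bW{\mathbf{W}}
\def\bX{\mathbf{X}}\def\bY{\mathbf{Y}}
\def\cE{\mathcal{E}}\def\cI{\mathcal{I}}\def\cK{\mathcal{K}}
\def\cP{\mathcal{P}}\def\cT{\mathcal{T}}\def\cU{\mathcal{U}}
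\def\cZ{\mathcal{Z}}

\begin{document}

\title{Exact conditions for the existence of optimal smooth tensor
factorizations with missing entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Incomplete tensors are commonly factorized by minimizing a weighted
quadratic loss plus a smoothness penalty, and such a criterion may have
no minimizer. For non-negative factors and a class of admissible
penalties, Durand, Roueff, Jicquel and Paul characterized coercivity,
which is sufficient for existence. Here we characterize existence
itself. For their penalties, a minimizer exists for all data and all
ranks if and only if the projection of the observed set on the
unpenalized modes has a combinatorial exchange property. Otherwise,
under mild conditions, existence fails at every rank and, for a range
of exponents, on an open set of data. We also give an exact criterion
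for a larger class of penalties, which contains those of splines, and
we show when non-negativity can be dropped. Counterexamples delimit the
assumptions.
\end{abstract}

\begin{IEEEkeywords}
Non-negative tensor factorization, missing values, smoothness,
well-posedness, CP decomposition, toric models.
\end{IEEEkeywords}

\section{Introduction}
Low-rank tensor models summarize a multi-way array by a few factors in
each mode, and they can be fitted when only part of the array has been
recorded \cite{KoBa,Acar}. One would like to know beforehand that a best
fit exists. For the CANDECOMP/PARAFAC (CP) model it may not, because
components can diverge while cancelling each other \cite{SilvaLim}.
Non-negativity forbids cancellation and restores existence when the whole
tensor is observed \cite{LimComon}. With missing entries, a component
can still diverge by growing where nothing is observed. Durand, Roueff,
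Jicquel and Paul \cite{DRJP} showed that smoothness penalties can
prevent this. Their main result \cite[Theorem~III.2]{DRJP} applies to
penalties satisfying an admissibility condition (AC). It says that the
criterion is coercive exactly when every value of the unpenalized
indices occurs in some observed entry, in which case a global minimum
exists.

That result leaves existence undecided for all the other observation
patterns. In this paper we decide it, and we relax the assumptions.
First, under (AC), we prove that a minimum exists for all data and ranks
if and only if an explicit exchange property holds. With at most one
unpenalized mode, this is the case for every pattern. Second, we show
that, under mild conditions, no choice of the rank repairs a failure of
the exchange property. Third, we obtain an exact criterion under an
interpolation condition weaker than (AC), and under no condition at all
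when the two exponents of the penalty differ. The weaker condition
covers the cubic spline penalty, which, contrary to a claim of
\cite{DRJP}, does not satisfy (AC). Last, with different exponents and
at most two unpenalized modes, the characterization under (AC) remains
true for factors of arbitrary sign.

\subsection{Related work}
The penalty studied here goes back to Yokota, Zhao and Cichocki
\cite{Yokota}, who use real factors. Its general form is taken from
\cite{DRJP}, which is the closest work and contains the strongest
existence theorem that we know for it. Like \cite{DRJP}, we borrow from
\cite{LimComon} the idea of bounding each non-negative component by the
sum of all of them.

Without a penalty, a $2\times2$ matrix with one missing entry may have
no best rank-one approximation \cite{Gillis}. Whether a given partial
array has a rank-one completion is studied in \cite{Hadwin} for
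matrices and in \cite{Kahle} for tensors, and completions of small
non-negative rank are studied in \cite{Kubjas}. The restrictions of
non-negative rank-one tensors to a fixed set form a toric model. Geiger,
Meek and Sturmfels \cite[Theorems~3.1 and~3.2]{GMS} showed that a limit
point of such a model belongs to it exactly when its support is
feasible, in a sense that they define. Parameterizations which reach all
limit points are constructed in \cite{Rauh,Malago}. We use the
support obstruction of \cite{GMS} and the usual way of approaching the
boundary of a toric model along monomial curves. The polytopes behind
our exchange property are compressed in the sense of
\cite{Ohsugi,Sullivant}, and the proof of Lemma~\ref{lem:exchange} ends
with the classical peeling argument for sums of permutation matrices.
These works involve no penalty, and we prove directly what we need from
them. The only external tools in our proofs are Farkas' lemma and
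Hoffman's error bound \cite{Hoffman}.

\subsection{Notation}
We write $\iseg{i,j}=\{i,\dots,j\}$ and
$\cI=\prod_{n=1}^N\iseg{1,I_n}$. Tensors are bold capitals, vectors and
multi-indices are bold lowercase letters, and $\circ$ and $\oast$ stand
for the outer and entrywise products. A tensor of order zero is a
scalar, and the zero tensor counts as rank-one. An array is
\emph{positive} if all its entries are greater than zero, and
$\norm{\cdot}_\infty$ is the largest modulus of its entries. The
restriction of an array, or of a set of arrays, to an index set $\Gamma$
is marked by $|_\Gamma$. A weight tensor $\bW\in\R_+^{\cI}$ is fixed,
and the observed set $\Omega=\{\bi:W_\bi>0\}$ is assumed non-empty. For
$\Gamma\subset\Omega$ we set
$$
\langle\bX,\bY\rangle_\Gamma=\sum_{\bi\in\Gamma}W_\bi^2X_\bi Y_\bi\;,
\qquad \norm{\bX}_\Gamma^2=\langle\bX,\bX\rangle_\Gamma\;.
$$

Section~\ref{sec:losses} sets up the problem and
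Section~\ref{sec:main} states the results.
Section~\ref{sec:examples} applies them to examples and examines their
assumptions. The proofs are collected in Section~\ref{sec:proofs}.

\section{Losses and zero-penalty components}\label{sec:losses}
For each $n\in\iseg{1,N}$, fix a norm $\nu_n$ and a semi-norm $\mu_n$ on
$\R^{I_n}$, and a number $\alpha_n\geq0$. Fix also real exponents
$d\geq p\geq1$. A \emph{component} is a tensor
\begin{equation}\label{eq:component}
\bT=\lambda\,\ba^{(1)}\circ\cdots\circ\ba^{(N)}\;,
\end{equation}
with $\lambda\geq0$, $\ba^{(n)}\in\R_+^{I_n}$ and $\nu_n(\ba^{(n)})=1$.
Components form a closed cone $\cT$. A non-zero component determines
its factors and its size $\lambda=\lambda(\bT)$, and the ratio
$\lambda(\bT)/\norm{\bT}_\infty$ stays between two positive constants.
The penalty
$$
\cP(\bT)=\lambda^d\sum_{n=1}^N\alpha_n\,\mu_n^p(\ba^{(n)})
$$
is continuous on $\cT$. Given data $\bX\in\R^\cI$ and a rank $R\geq1$,
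the problem is to minimize over $\cT^R$ the criterion
\begin{equation}\label{eq:criterion}
f_\bX(\bT_{1:R})=\Big\|\bX-\sum_{r=1}^R\bT_r\Big\|_\Omega^2
+\sum_{r=1}^R\cP(\bT_r)\;.
\end{equation}
The normalized and unnormalized problems of \cite{DRJP} are two
parameterizations of this one, so our existence results apply to both.
Coercivity in the sense of \cite{DRJP} means that $f_\bX\to\infty$ as
$\max_r\lambda(\bT_r)\to\infty$. The total variation and quadratic
variation penalties of \cite{Yokota} have $(d,p)=(2,1)$ and $(2,2)$
respectively, with $\mu_n$ the $\ell^p$ norm of the first differences.

We number the modes so that the unpenalized ones come first:
$\alpha_n=0$ if and only if $n\leq q$, where $q\in\iseg{0,N}$. An index
is written $(\bs,\bj)$, where $\bs\in\cU=\prod_{n\leq q}\iseg{1,I_n}$.
If $q=0$, then $\cU$ has a single element. Following \cite{DRJP}, the
set of indices with a given $\bs$ is called a \emph{cylinder}, and we
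identify it with $\bs$. Its observed part, and the set of observed
cylinders, are
$$
\Omega_\bs=\{\bj:(\bs,\bj)\in\Omega\}\;,\qquad
S=\{\bs\in\cU:\Omega_\bs\neq\emptyset\}\;.
$$
For $n>q$, let $V_n$ be the linear space on which $\mu_n$ vanishes, and
let $K_n=V_n\cap\R_+^{I_n}$. We put
$$
\cK=\{\ba^{(q+1)}\circ\cdots\circ\ba^{(N)}:\ba^{(n)}\in K_n\}\;,
$$
with $\cK=\R_+$ if $q=N$. The components with zero penalty form the
closed cone
$$
\cZ=\{\bB\circ\bE:\bB\in\R_+^{\cU}\text{ rank-one},\ \bE\in\cK\}\;.
$$

\section{Existence of a global optimum without coercivity}
\label{sec:main}
For a penalized mode $n$, we consider the admissibility condition of
\cite{DRJP} and an interpolation condition.
\begin{enumerate}[leftmargin=3em]
\item[(\textbf{AC})] The norm $\nu_n$ is unbounded on
$\{\ba\in\R_+^{I_n}:\mu_n(\ba)\leq1\}$, but bounded on the vectors of
this set that have a zero entry.
\item[(\textbf{IC})] If $J$ is the set of zero entries of a non-zero
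vector of $K_n$, then $V_n|_J=\R^J$.
\end{enumerate}
The next lemma compares them.
\begin{lemma}\label{lem:conditions}
The following assertions hold.
\begin{enumerate}[label=(\roman*)]
\item Condition (AC) holds if and only if $V_n$ is a line spanned by a
positive vector. It implies (IC).
\item Condition (IC) holds if $V_n$ consists of the values, at $I_n$
distinct points, of the polynomials of degree less than some $k\geq1$.
\end{enumerate}
\end{lemma}
Assertion (ii) covers all norms of $k$-th order differences and all
polynomial smoothing spline penalties. For the cubic spline semi-norm
$(\int(a'')^2)^{1/2}$, the space $V_n$ consists of the affine functions.
Hence (IC) holds but (AC) does not, and \cite[Lemma~III.1(ii)]{DRJP} is
incorrect. We return to this in Section~\ref{sec:spline}.

Our conditions on the pattern use two definitions.
\begin{definition}
A cylinder $\bs$ is \emph{blind} if some non-zero $\bE\in\cK$ vanishes
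on $\Omega_\bs$. It is \emph{determining} if the map
$\bE\mapsto\bE|_{\Omega_\bs}$ is injective on $\cK$.
\end{definition}
\begin{definition}\label{def:exchange}
The set $S$ has the \emph{exchange property} if the following holds.
Whenever $\bs^1,\dots,\bs^q\in S$ and
$\bt^1:=(s^1_1,\dots,s^q_q)\in S$, there are $\bt^2,\dots,\bt^q\in S$
such that, for each $n\in\iseg{1,q}$, the list $(t^1_n,\dots,t^q_n)$ is a
rearrangement of $(s^1_n,\dots,s^q_n)$.
\end{definition}
The exchange property always holds if $q\leq1$ or $S=\cU$. For fixed
$q$, it can be checked with $O(|S|^q)$ membership tests. For $q=2$, it
says that no $2\times2$ subgrid contains exactly three points of $S$.
Equivalently, any two rows of $S$ use equal or disjoint sets of columns,
so that $S$ is a union of rectangles sharing no row and no column.

We can now state the main result.
\begin{theorem}\label{thm:main}
Suppose that $d>p$, or that $\mu_n$ satisfies (IC) for all $n>q$. Then
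Assertions (i)--(iii) below are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The function $f_\bX$ has a global minimum for every $R\geq1$ and
every $\bX\in\R^\cI$.
\item It has a global minimum for $R=1$ and every $\bX\in\R_+^\cI$.
\item The set $\cZ|_\Omega$ is closed.
\item The set $S$ has the exchange property and contains no blind
cylinder.
\end{enumerate}
Moreover, (iv) implies (i)--(iii). If $\cK$ contains a positive tensor
and some cylinder is determining, then all four assertions are
equivalent.
\end{theorem}
The cone $\cK$ contains a positive tensor as soon as the semi-norms
vanish on constant vectors. Under (AC), it is the half-line spanned by a
positive tensor. Then the blind cylinders are those outside $S$, and all
the others are determining. This gives a complete answer in the setting
of \cite{DRJP}, where existence was obtained for $S=\cU$.
\begin{corollary}\label{cor:AC}
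Suppose that $\mu_n$ satisfies (AC) for all $n>q$. Then $f_\bX$ has a
global minimum for all $R$ and $\bX$ if and only if $S$ has the exchange
property.
\end{corollary}
For comparison, the characterization of coercivity in \cite{DRJP}
extends as follows.
\begin{proposition}\label{prop:coercive}
For arbitrary semi-norms, rank and data, $f_\bX$ is coercive if and only
if no cylinder of $\cU$ is blind.
\end{proposition}

When the exchange property fails, Corollary~\ref{cor:AC} leaves the hope
that the difficulty is confined to small ranks or to exceptional data.
The next result addresses both points.
\begin{theorem}\label{thm:rank}
Let $d>1$ and $\cK\neq\{0\}$. Suppose that every cylinder of $S$ has an
observed entry after whose removal it is not blind. If $S$ does not have
the exchange property, then for every $R\geq1$ there is $\bX\in\R^\cI$
such that $f_\bX$ has no global minimum on $\cT^R$. If moreover
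\begin{equation}\label{eq:exponents}
d\geq(p-1)(q-1)\;,
\end{equation}
then the same is true of all data in a neighborhood of $\bX$.
\end{theorem}
Under (AC), the assumption on the cylinders says that none has exactly
one observed entry. In that case, for $d>1$, Corollary~\ref{cor:AC} holds
for each fixed rank separately. Inequality~\eqref{eq:exponents} is
satisfied if $q=2$, if $p=1$, and if $d=p=2$ and $q=3$. The data
constructed in the proof have some negative entries, which the model of
\cite{DRJP} allows.

Finally, we remove the sign constraint. A \emph{real component} is a
tensor \eqref{eq:component} whose factors are in $\R^{I_n}$. Its penalty
and the criterion are defined by the same formulas. Let $\cZ_r^\pm$ be
the set of sums of $r$ real components with zero penalty.
\begin{theorem}\label{thm:real}
Let $d>p$. The criterion \eqref{eq:criterion} has a global minimum over
real components for all $R$ and $\bX$ if and only if
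$\cZ_r^\pm|_\Omega$ is closed for all $r\geq1$. If $q\leq2$ and $\mu_n$
satisfies (AC) for all $n>q$, this holds if and only if $S$ has the
exchange property.
\end{theorem}
In particular, with at most one unpenalized mode, as for color images,
the total variation criterion of \cite{Yokota} has a minimizer for all
data, ranks and patterns, with or without non-negativity.

\section{Examples and counterexamples}\label{sec:examples}
\subsection{Observation patterns}
Let $q=3$ and let $S$ consist of the six permutations of $(1,2,3)$,
viewed as permutation matrices. In Definition~\ref{def:exchange}, the sum
of $\bs^1,\bs^2,\bs^3$ minus $\bt^1$ is a non-negative integer matrix
with all row and column sums equal to $2$. It is therefore a sum of two
permutation matrices, and the exchange property holds. Under (AC), a
minimum always exists although $21$ of the $27$ cylinders are missing.

A penalty can also destroy existence. Take $\cI=\iseg{1,2}^3$ and
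$$
\Omega=\{(1,1,2),(1,2,1),(2,1,1)\}\;.
$$
Without a penalty, $S=\Omega$ has the exchange property: if $t^1_n=2$
then $\bs^n=\bt^1$, and the other two $\bs^k$ can serve as $\bt^2,\bt^3$.
So a minimum always exists. A total variation penalty on the third mode
gives $S=\{(1,1),(1,2),(2,1)\}$, and by Corollary~\ref{cor:AC} some
problems now have no solution.

\subsection{The cubic spline penalty}\label{sec:spline}
Let all penalized modes carry the cubic spline semi-norm, with increasing
knots and $I_n\geq2$. A non-zero vector of $K_n$ is positive or vanishes
at exactly one endpoint, and both endpoints occur. Hence $\bs$ is blind
if and only if one can choose $\epsilon_n\in\{1,I_n\}$ for each $n>q$ so
that every $\bj\in\Omega_\bs$ has $j_n=\epsilon_n$ for some $n$. It is
determining if, for instance, $\Omega_\bs$ contains a product of
two-point sets.

The first experiment of \cite{DRJP} has two spline modes and $q=1$. If
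one cylinder is determining, Theorem~\ref{thm:main} shows that a minimum
always exists if and only if no non-empty $\Omega_\bs$ is covered by one
border row and one border column.

Thus $S=\cU$ does not ensure existence for splines. Explicitly, take
$N=2$, $q=R=1$, equally spaced knots and
$$
\bX=\begin{pmatrix}0&1&2\\1&?&?\end{pmatrix}.
$$
The component $(1,1/\tau)\circ(\tau,1+\tau,2+\tau)$ has zero penalty, and
its loss tends to $0$ as $\tau\downarrow0$. No rank-one matrix has zero
loss, since the leading $2\times2$ minor would equal $-1$.

\subsection{Role of the assumptions}
\subsubsection{The interpolation condition}
When $d=p$, the class of semi-norms in Theorem~\ref{thm:main} cannot be
enlarged: for any semi-norm $\mu_2$ violating (IC), we construct weights
for which (iii) holds and (ii) fails. Take $N=2$, $q=1$, $I_1=2$,
$\nu_1=\norm{\cdot}_2$ and $\alpha_2=1$, so that
$\cP(\bb\circ\ba)=\norm{\bb}_2^p\,\mu_2^p(\ba)$. Let
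$\bz\in K_2\setminus\{0\}$ have a zero set $J$ with $V_2|_J\neq\R^J$.
Choose $j_0\notin J$ and $\bx\in\R_+^J\setminus V_2|_J$. Observe $\bx$ on
$\{1\}\times J$ and the value $1$ at $(2,j_0)$, all with weight $w$.
Adding $\bz$ to $\ba$ does not change $\ba|_J$, so
$\cZ|_\Omega=K_2|_J\times\R_+$, a closed polyhedral cone.

Let $\gamma$ be the infimum on $\R_+^{I_2}$ of
$h(\ba)=w^2\norm{\bx-\ba|_J}_2^2+\mu_2^p(\ba)$. Extending $\bx$ by zeros
bounds $\gamma$ independently of $w$. Hence we can fix $w$ so large that
$h>\gamma$ on $K_2$. Now
\begin{align*}
f_\bX(\bb\circ\ba)={}&h(b_1\ba)+w^2(1-b_2a_{j_0})^2\\
&+(\norm{\bb}_2^p-b_1^p)\,\mu_2^p(\ba)\;\geq\;\gamma\;.
\end{align*}
Equality would force $\mu_2(\ba)>0$ by the first term and $b_2>0$ by the
second, making the third positive. Yet $\gamma$ is the infimum: at
$\big(1,(a_{j_0}+mz_{j_0})^{-1}\big)\circ(\ba+m\bz)$, the criterion tends
to $h(\ba)$ as $m\to\infty$.

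\subsubsection{Cylinders with one observed entry}
The assumption on the cylinders cannot be omitted from
Theorem~\ref{thm:rank}. Suppose that (AC) holds, that $|\Omega_\bs|=1$
for all $\bs\in S$, and that $R\geq|S|$. One zero-penalty component per
cylinder then reproduces $\max(\bX,0)$ on $\Omega$, which is optimal.

\subsubsection{Real factors}
Theorem~\ref{thm:real} fails for $d=p=2$, even without missing entries.
Take $\cI=\iseg{1,2}^2$, unit weights, Euclidean norms,
$\mu_n(\ba)=|a_1-a_2|$ and $\alpha_1=\alpha_2=1/2$. With
$\be=(1,1)/\sqrt2$ and $\bh=(1,-1)/\sqrt2$, the matrix
$$
\bT_r=w_r\,\be\circ\be+x_r\,\be\circ\bh+y_r\,\bh\circ\be
+z_r\,\bh\circ\bh
$$
is rank-one if and only if $w_rz_r=x_ry_r$, and its penalty is then
$x_r^2+y_r^2+2z_r^2$. Let $\bX=\be\circ\bh+\bh\circ\be$ and $R\geq2$. By
the Cauchy--Schwarz inequality, $f_\bX\geq2/(R+1)$, and equality requires
$x_r=y_r=1/(R+1)$ and $z_r=0$ for all $r$. This contradicts
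$w_rz_r=x_ry_r$. The bound is approached by keeping these $x_r,y_r$ and
letting all $|w_r|\to\infty$ with $\sum_rw_r=0$. So the quadratic
variation criterion with real factors can have no minimizer.

The restriction $q\leq2$ is needed as well, since real $2\times2\times2$
tensors of rank at most two do not form a closed set \cite{SilvaLim}.

\section{Conclusion}
For the usual smoothness penalties, whether an optimal non-negative
factorization always exists depends only on the zero-penalty components
and on the observed set. For the penalties of \cite{DRJP}, it is decided
by an exchange property, which is strictly weaker than coercivity. We do
not have an exact criterion when $d=p$ and (IC) fails. For real factors
with three or more unpenalized modes, our criterion remains a closedness
condition and has no combinatorial form yet.

\section{Proofs}\label{sec:proofs}
\subsection{Preliminary results}
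Since components are non-negative, we have
$\sum_r\norm{\bT_r}_\Omega^2\leq\norm{\sum_r\bT_r}_\Omega^2$, and so
\begin{equation}\label{eq:apriori}
\sum_{r=1}^R\big(\norm{\bT_r}_\Omega^2+\cP(\bT_r)\big)
\leq2f_\bX(\bT_{1:R})+2\norm{\bX}_\Omega^2\;.
\end{equation}
Let $\cE$ be the compact set of tensors
$\bE=\ba^{(q+1)}\circ\cdots\circ\ba^{(N)}$ with non-negative factors of
unit norm, and let $\rho(\bE)=\sum_{n>q}\alpha_n\mu_n^p(\ba^{(n)})$. The
function $\rho$ is continuous and vanishes exactly on $\cE\cap\cK$. Every
component can be written $\bT=\bB\circ\bE$ with $\bE\in\cE$ and $\bB$
non-negative and rank-one. Then $\norm{\bB}_\infty$ and $\lambda(\bT)$
agree up to constant factors, and $\cP(\bT)=\lambda(\bT)^d\rho(\bE)$.

The first lemma approximates $\bE$ by an element of $\cK$, in absolute
and in relative error.
\begin{lemma}\label{lem:approx}
The following assertions hold.
\begin{enumerate}[label=(\roman*)]
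\item There is a constant $C$ such that, for every $\bE\in\cE$, some
$\bar\bE\in\cK$ satisfies
$\norm{\bE-\bar\bE}_\infty\leq C\rho(\bE)^{1/p}$.
\item Assume (IC) for all $n>q$, and let $\bE_m\in\cE$ satisfy
$\rho(\bE_m)\to0$. Along a subsequence, there are $\bar\bE_m\in\cK$ and
$\varepsilon_m\to0$ such that
$|\bE_m-\bar\bE_m|\leq\varepsilon_m\bE_m$ entrywise.
\end{enumerate}
\end{lemma}
\begin{proof}
Hoffman's bound \cite{Hoffman} states that, for every matrix $\bA$, the
distance from any $\bx$ to $\{\by:\bA\by\leq0\}$ is at most
$C_\bA\norm{\max(\bA\bx,0)}_2$. Let $\bD$ be the orthogonal projector
onto $V_n^\perp$. Since $\mu_n(\ba)=\mu_n(\bD\ba)$ and $\mu_n$ is a norm
on $V_n^\perp$, we have $\norm{\bD\ba}_2=O(\mu_n(\ba))$. Applying the
bound to $K_n=\{\by:\bD\by=0,\ \by\geq0\}$, we see that every $\ba\geq0$
is at distance $O(\mu_n(\ba))$ from $K_n$. Assertion (i) follows by
projecting each factor onto $K_n$, as the outer product is Lipschitz on
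bounded sets.

For (ii), pass to a subsequence along which all factors converge. Fix
$n>q$ and let $\ba_m$ be the factor of $\bE_m$ in mode $n$. Its limit
$\bz$ is a non-zero vector of $K_n$. Let $J$ be the zero set of $\bz$. By
(IC), the restriction map $V_n\to\R^J$ has a linear right inverse $H$.
The vector
$$
\bar\ba_m=\bz+H(\ba_m|_J)\in V_n
$$
equals $\ba_m$ on $J$. Outside $J$, both vectors converge to the
positive entries of $\bz$. Hence $|\ba_m-\bar\ba_m|\leq o(1)\,\ba_m$
entrywise, and $\bar\ba_m\in K_n$ for large $m$. Taking outer products
gives (ii).
\end{proof}

In the rest of this subsection, $q\geq1$. A \emph{slice} is a non-empty
set of the form $\{\bs\in S:s_n=i\}$. A subset of $S$ is \emph{spanning}
if it meets every slice. We shall use the following form of the support
obstruction of \cite[Lemma~1]{GMS}.
\begin{enumerate}[leftmargin=3em]
\item[(\textbf{F})] A real rank-one tensor on $\cU$ with no zero on a
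spanning set has no zero on $S$.
\end{enumerate}
Indeed, a zero on $S$ comes from a zero entry of a factor, which makes
the tensor vanish on a whole slice.

A function $u:\cU\to\R$ is \emph{additive} if
$u(\bs)=\sum_{n\leq q}u_n(s_n)$. For $\tau>0$, the tensor $\tau^u$ with
entries $\tau^{u(\bs)}$ is then positive and rank-one. We call a function
\emph{tight} if it is non-negative on $S$ and its zeros in $S$ form a
spanning set.
\begin{lemma}\label{lem:sweep}
For every $w:S\to\R_+$, there is an additive $v$, with $v_n\geq0$ for all
$n$, such that $w-v$ is tight. Every zero of $w$ is a zero of $w-v$.
\end{lemma}
\begin{proof}
Visit the slices one by one. On each, subtract from the current function
its minimum over the slice. This keeps the function non-negative,
preserves its zeros and leaves a zero in the slice. The total amount
subtracted is a non-negative combination of indicators of slices.
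\end{proof}

\begin{lemma}\label{lem:exchange}
The following assertions hold.
\begin{enumerate}[label=(\roman*)]
\item If $S$ has the exchange property, then every rank-one
$\bB\in\R_+^\cU$ agrees on $S$ with a rank-one $\bB'\in\R_+^\cU$ such
that $\norm{\bB'}_\infty=\max_{\bs\in S}B_\bs$.
\item Otherwise, some tight additive function is not identically zero on
$S$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Proof of (i).} We first show that a tight additive function $u$
vanishes on $S$. Given $\bt^1\in S$, choose zeros
$\bs^1,\dots,\bs^q\in S$ of $u$ with $s^n_n=t^1_n$. The exchange property
gives $\bt^2,\dots,\bt^q\in S$ with $\sum_ku(\bt^k)=\sum_ku(\bs^k)=0$.
All terms are non-negative, so $u(\bt^1)=0$.

Now let $\bB$ be positive, scaled so that $\max_{\bs\in S}B_\bs=1$. The
function $w(\bs)=-\log B_\bs$ is additive and non-negative on $S$. With
$v$ from Lemma~\ref{lem:sweep}, $w-v$ is tight and additive, so $w=v$ on
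$S$. Since $v\geq0$ on all of $\cU$, we can take
$B'_\bs=\exp(-v(\bs))$. A general $\bB$ is a limit of positive rank-one
tensors $\bB_m$. The corresponding $\bB'_m$ are bounded, and any of
their limit points is suitable.

\noindent\textbf{Proof of (ii).} Suppose that all tight additive
functions vanish on $S$. We derive the exchange property. Let
$\chi(\bs)\in\R^{I_1}\times\cdots\times\R^{I_q}$ be the vector whose
$n$-th block is the $s_n$-th basis vector. The additive functions are
the maps $\bs\mapsto\bw^\top\chi(\bs)$.

We claim that every $\bx\geq0$ in the linear span of $\chi(S)$ is a
non-negative combination of $\chi(S)$. If not, Farkas' lemma gives $\bw$
with $\bw^\top\chi(\bs)\geq0$ on $S$ and $\bw^\top\bx<0$. By
Lemma~\ref{lem:sweep}, there is $\bv\geq0$ such that
$\bs\mapsto(\bw-\bv)^\top\chi(\bs)$ is tight, and hence zero on $S$. Then
$\bw^\top\bx=\bv^\top\bx\geq0$, a contradiction.

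Take $\bs^1,\dots,\bs^q,\bt^1$ as in Definition~\ref{def:exchange}. The
vector $\bx=\sum_k\chi(\bs^k)-\chi(\bt^1)$ lies in the span of $\chi(S)$,
has non-negative integer entries, and each of its blocks sums to $q-1$.
If $\bx\neq0$, the claim provides $\bt^2\in S$ such that the support of
$\chi(\bt^2)$ is contained in that of $\bx$. Then $\bx-\chi(\bt^2)$ has
the same properties, with block sums $q-2$. Repeating this step yields
$\sum_k\chi(\bs^k)=\sum_k\chi(\bt^k)$ with all $\bt^k\in S$, which is the
exchange property.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main},
Proposition~\ref{prop:coercive} and Lemma~\ref{lem:conditions}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (i) implies (ii).

\noindent\textbf{Proof of (ii) $\Rightarrow$ (iii).} Extend a point of
the closure of $\cZ|_\Omega$ by zeros to a tensor $\bX\geq0$. For $R=1$
we have $\inf f_\bX=0$. A minimizer has zero penalty and zero loss, so
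$\bX|_\Omega\in\cZ|_\Omega$.

\noindent\textbf{Proof of (iii) $\Rightarrow$ (i).} Let
$(\bT_{1,m},\dots,\bT_{R,m})$ be a minimizing sequence. By
\eqref{eq:apriori}, the restrictions $\bT_{r,m}|_\Omega$ and the
penalties are bounded. After extraction, for each $r$, the sequence
$\bT_{r,m}|_\Omega$ has a limit $\bY_r$, and either $\bT_{r,m}$ converges
or $\lambda(\bT_{r,m})\to\infty$. It suffices to find $\bT_r\in\cT$ with
$$
\bT_r|_\Omega=\bY_r\;,\qquad\cP(\bT_r)\leq\liminf_m\cP(\bT_{r,m})\;.
$$
In the first case, take the limit. In the second, write
$\bT_{r,m}=\bB_m\circ\bE_m$ with $\bE_m\in\cE$, and let $\lambda_m$ be
its size, so that $\rho(\bE_m)=O(\lambda_m^{-d})$. If $d>p$,
Lemma~\ref{lem:approx}(i) gives $\bar\bE_m\in\cK$ with
\begin{equation}\label{eq:absolute}
\norm{\bT_{r,m}-\bB_m\circ\bar\bE_m}_\infty=O(\lambda_m^{1-d/p})\to0\;.
\end{equation}
Under (IC), Lemma~\ref{lem:approx}(ii) gives instead, along a
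subsequence,
$$
|\bT_{r,m}-\bB_m\circ\bar\bE_m|\leq\varepsilon_m\bT_{r,m}\;,
$$
and the right-hand side tends to zero on $\Omega$. Either way, $\bY_r$
is in the closure of $\cZ|_\Omega$. By (iii), we can take
$\bT_r\in\cZ$.

\noindent\textbf{Proof of (iv) $\Rightarrow$ (iii).} We may assume
$\cK\neq\{0\}$. Let $\bB_m\circ\bE_m\in\cZ$ converge on $\Omega$, where
$\bE_m\in\cE\cap\cK$. No $\bs\in S$ is blind, so
$\max_{\bj\in\Omega_\bs}E_\bj$ is bounded away from zero on the compact
set $\cE\cap\cK$. Hence $\bB_m|_S$ is bounded. By
Lemma~\ref{lem:exchange}(i), or trivially if $q=0$, we can make $\bB_m$
bounded without changing $\bB_m|_S$. A limit point of
$\bB_m\circ\bE_m$ then lies in $\cZ$ and has the required restriction.

\noindent\textbf{Proof of (iii) $\Rightarrow$ (iv).} Assume that $\cK$
contains a positive tensor and that $\bs^*$ is determining. Then $\bs^*$
is not blind and belongs to $S$. This settles the case $q=0$, so let
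$q\geq1$.

For a non-zero $\bE\in\cK$, put
$S(\bE)=\{\bs\in S:\bE|_{\Omega_\bs}\neq0\}$, a set which contains
$\bs^*$. Add to each factor of $\bE$ a positive vector of $K_n$
multiplied by $\tau\geq0$. This gives $\bE(\tau)\in\cK$, with
$\bE(0)=\bE$, whose entries are non-zero polynomials in $\tau$. For
$\bs\in S$, let $\kappa(\bs)$ be the least order of vanishing at $\tau=0$
of the entries indexed by $\Omega_\bs$. Thus $\kappa(\bs)=0$ exactly on
$S(\bE)$.

We claim that, if $u$ is additive and $u+\kappa$ is tight with zero set
$G$, then $G=S(\bE)$. As $\tau\downarrow0$, the restriction of
$\tau^u\circ\bE(\tau)$ to $\Omega$ has a limit $\bY$, and $G$ is the set
of cylinders on which $\bY$ is not identically zero. By (iii),
$\bY=(\bB\circ\bE')|_\Omega$ with $\bB\geq0$ rank-one and
$\bE'\in\cK\setminus\{0\}$. The tensor $\bB$ is positive on $G$, hence on
$S$ by (F). Therefore $G=S(\bE')$, and in particular $\bs^*\in G$. As
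$\kappa(\bs^*)=0$, we get $u(\bs^*)=0$, so $\bE$ and $B_{\bs^*}\bE'$
agree on $\Omega_{\bs^*}$. They are equal because $\bs^*$ is determining,
and the claim follows.

Take first $\bE$ positive, so that $\kappa=0$ and $S(\bE)=S$. The claim
says that every tight additive function vanishes on $S$. By
Lemma~\ref{lem:exchange}(ii), $S$ has the exchange property.

Next, take any non-zero $\bE\in\cK$ and any $\bs^0\in S$. The function
$$
u^0(\bs)=\kappa(\bs^0)\big(|\{n:s_n\neq s^0_n\}|-1\big)
$$
is additive, and $u^0+\kappa$ is non-negative on $S$ and vanishes at
$\bs^0$. Lemma~\ref{lem:sweep} gives an additive $v$ such that
$u^0-v+\kappa$ is tight and vanishes at $\bs^0$. By the claim,
$\bs^0\in S(\bE)$. So no cylinder of $S$ is blind.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coercive}]
Suppose that a non-zero $\bE\in\cK$ vanishes on $\Omega_\bs$, and let
$\bB$ be the indicator tensor of $\bs$. The multiples of $\bB\circ\bE$
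have zero penalty and vanish on $\Omega$, so $f_\bX$ is not coercive.
Conversely, if no cylinder is blind, no non-zero element of $\cZ$
vanishes on $\Omega$. Then $\norm{\bT}_\Omega^2+\cP(\bT)$ has a minimum
$c>0$ on the compact set $\{\lambda(\bT)=1\}$. By homogeneity it is at
least $c\min(\lambda(\bT)^2,\lambda(\bT)^d)$ on $\cT$, and
\eqref{eq:apriori} gives coercivity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conditions}]
By compactness of the unit sphere, $\nu_n$ is bounded on the part of a
closed cone where $\mu_n\leq1$ if and only if this cone meets $V_n$ only
at zero. So (AC) means that $K_n\neq\{0\}$ and that all non-zero vectors
of $K_n$ are positive. This holds if $V_n$ is a line spanned by a
positive vector. Conversely, assume (AC), and take $\bz\in K_n$ positive
and $\bv\in V_n$. For $c=\min_iv_i/z_i$, the vector $\bv-c\bz$ is in
$K_n$ and has a zero entry, so $\bv=c\bz$. Under (AC), the set $J$ in
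(IC) is always empty. This proves (i).

For (ii), a non-zero polynomial of degree less than $k$ has fewer than
$k$ roots, and arbitrary values at these points can be interpolated in
degree less than $k$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:rank} and~\ref{thm:real}}
\begin{proof}[Proof of Theorem~\ref{thm:rank}]
We build data that occupy $R-1$ components on one part of $\Omega$ and
force the last component to diverge in order to fit the other part.

Note that $q\geq2$ and that no cylinder of $S$ is blind. By
Lemma~\ref{lem:exchange}(ii), there is a tight additive $u$ whose zero
set $G$ in $S$ is not all of $S$. Let $\Gamma$ be the set of observed
entries in the cylinders of $G$, and $\Delta=\Omega\setminus\Gamma$. Fix
$\bs^0\in S\setminus G$, and an entry $\bj^0\in\Omega_{\bs^0}$ after
whose removal $\bs^0$ is not blind.

\noindent\textbf{Step 1: the data on $\Delta$.} Set
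$X_{\bs^0,\bj^0}=1$, and give the value $-M$ to the other entries in
$\Delta$. For $\bs\in S\setminus G$ and $\bE\in\cE$, let
$$
\phi_\bs(\bE)=\sum_{\bj\in\Omega_\bs}W_{\bs,\bj}^2X_{\bs,\bj}E_\bj\;.
$$
The coefficient of $-M$ in this sum is positive on the compact set
$\cE\cap\cK$. So we can fix $M$ such that all $\phi_\bs$ are at most $-2$
on that set. By compactness of $\cE$, there is $\delta>0$ such that
$\rho(\bE)<\delta$ implies
\begin{equation}\label{eq:delta}
\begin{aligned}
\phi_\bs(\bE)&\leq-1&&\text{for all }\bs\in S\setminus G\;,\\
\max_{\bj\in\Omega_\bs}E_\bj&\geq\delta&&\text{for all }\bs\in S\;.
\end{aligned}
\end{equation}
Call a component $\bT=\bB\circ\bE$ \emph{smooth} if $\rho(\bE)<\delta$,
and \emph{rough} otherwise. The zero component counts as smooth. Put
$\beta(\bT)=\sum_{\bs\in S\setminus G}B_\bs$.

Let $g$ be the criterion \eqref{eq:criterion} with $\Delta$ in place of
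$\Omega$, for any number of components. If $\bT$ is smooth, then
$-2\langle\bX,\bT\rangle_\Delta\geq\beta(\bT)$ by \eqref{eq:delta}.
Scalar products of components are non-negative, so expanding the square
gives, for any $\bT_{1:k}$ with $k\geq0$,
\begin{equation}\label{eq:delete}
g(\bT_{1:k},\bT)\geq g(\bT_{1:k})+\beta(\bT)+\cP(\bT)\;.
\end{equation}
Only $\phi_\bs(\bE)\leq-1/2$ was used here. Hence \eqref{eq:delete}
remains true, with the same $\delta$, for all data close enough to
$\bX$.

\noindent\textbf{Step 2: each additional component helps on $\Delta$.}
Let $\gamma_k$ be the infimum of $g$ on $\cT^k$, with
$\gamma_0=\norm{\bX}_\Delta^2$. By \eqref{eq:delete}, replacing the
smooth components by zero does not increase $g$. When $g\leq\gamma_0$,
the rough components satisfy $\lambda^d\leq\gamma_0/\delta$. The infimum
can thus be taken over a compact set, and it is attained.

At $\tau$ times the indicator tensor of $(\bs^0,\bj^0)$, the value of $g$
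is $\gamma_0-2W_{\bs^0,\bj^0}^2\tau+O(\tau^2+\tau^d)$. Since $d>1$, we
get $\gamma_1<\gamma_0$. For $k\geq1$ we then have $\gamma_k<\gamma_0$,
so a minimizer on $\cT^k$ contains a rough component, by
\eqref{eq:delete}. Splitting it into two halves preserves the loss and
multiplies its positive penalty by $2^{1-d}$. Therefore
\begin{equation}\label{eq:strict}
\gamma_0>\gamma_1>\gamma_2>\cdots\;.
\end{equation}

\noindent\textbf{Step 3: the data on $\Gamma$.} Let $\bY^*\geq0$ be the
sum of $R-1$ components attaining $\gamma_{R-1}$, and fix
$\bE^*\in\cK\setminus\{0\}$. For some $L>0$, set
$$
X_{\bs,\bj}=Y^*_{\bs,\bj}+LE^*_\bj\;,\qquad(\bs,\bj)\in\Gamma\;.
$$
Appending $L\tau^u\circ\bE^*$ to these $R-1$ components and letting
$\tau\downarrow0$ shows that $\inf f_\bX\leq\gamma_{R-1}$.

Consider any $\bT_{1:R}$ with $f_\bX(\bT_{1:R})\leq\gamma_0+1$. Its rough
components and its residual on $\Omega$ are bounded independently of $L$.
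Moreover, $\bE^*$ does not vanish on any $\Omega_\bs$ with $\bs\in G$. So
we can fix $L$ so large that, for every such family, the sum of the
smooth components is at least $1$ at some entry of each cylinder of $G$.
In particular, the number $k$ of rough components is at most $R-1$.
Removing the smooth components one at a time in \eqref{eq:delete}, we
obtain
\begin{equation}\label{eq:lower}
\begin{aligned}
f_\bX(\bT_{1:R})\geq{}&\gamma_k+\Big\|\bX-\sum_r\bT_r\Big\|_\Gamma^2\\
&+\sum_{\bT_r\text{ smooth}}\big(\beta(\bT_r)+\cP(\bT_r)\big)\;.
\end{aligned}
\end{equation}
Hence $\inf f_\bX=\gamma_{R-1}$. By \eqref{eq:strict} and
\eqref{eq:lower}, a minimizer would have exactly one smooth component
$\bB\circ\bE$, with $\bB$ zero on $S\setminus G$. By the choice of $L$,
$\bB$ would be positive on $G$. This contradicts (F) and proves the first
assertion.

\noindent\textbf{Step 4: nearby data.} Assume \eqref{eq:exponents}, and
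suppose that $\bX_m\to\bX$ and that each $f_{\bX_m}$ has a minimizer
$\theta_m\in\cT^R$. Since $f_{\bX_m}(\theta_m)\leq\norm{\bX_m}_\Omega^2$,
the residuals are bounded and
$f_\bX(\theta_m)=f_{\bX_m}(\theta_m)+o(1)$. Also
$f_{\bX_m}(\theta_m)\leq f_{\bX_m}(\theta)\to f_\bX(\theta)$ for each
fixed $\theta$. So $(\theta_m)$ is a minimizing sequence for $f_\bX$.

By \eqref{eq:strict} and \eqref{eq:lower}, for large $m$, $\theta_m$ has
exactly one smooth component $\bT=\bB\circ\bE$, where we omit the index
$m$. Furthermore $\beta(\bT)$, $\cP(\bT)$ and the residual on $\Gamma$
tend to zero. On $G$, the entries of $\bB$ are bounded away from zero by
the choice of $L$, and bounded above by \eqref{eq:apriori} and
\eqref{eq:delta}. Write $\lambda=\lambda(\bT)$ and
$\sigma=\rho(\bE)^{1/p}$, so that $\cP(\bT)=\lambda^d\sigma^p$.

As $G$ is spanning, there are $\bs^1,\dots,\bs^q\in G$ with
$s^n_n=s^0_n$. For $n\geq2$, let $\bt^n\in\cU$ be $\bs^n$ with its $n$-th
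coordinate replaced by $s^1_n$. Since $\bB$ is rank-one,
$$
\prod_{n=1}^qB_{\bs^n}=B_{\bs^0}\prod_{n=2}^qB_{\bt^n}
\leq\beta(\bT)\,\norm{\bB}_\infty^{q-1}\;.
$$
Thus $\beta(\bT)\geq c\lambda^{1-q}$ for some $c\in(0,1]$ independent of
$m$. In particular $\lambda\to\infty$ and $\sigma\to0$.

Take $\bar\bE$ from Lemma~\ref{lem:approx}(i). In $\theta_m$, replace
$\bT$ by $(\bB\oast\tau^u)\circ\bar\bE\in\cZ$ and let $\tau\downarrow0$,
with $m$ fixed. On $\Gamma$, the fitted values move by $O(\sigma)$ and
the residual is $o(1)$. The loss there increases by at most
$\varepsilon_m\sigma$, with $0\leq\varepsilon_m\to0$. On $\Delta$, the
new component tends to zero. By \eqref{eq:delete} for the data $\bX_m$,
the limiting change in $f_{\bX_m}$ is at most
\begin{equation}\label{eq:change}
\varepsilon_m\sigma-c\,(\lambda^{1-q}+\lambda^d\sigma^p)\;.
\end{equation}
For $\lambda\geq1$ we have
$\sigma\leq\lambda^{1-q}+\lambda^d\sigma^p$. Indeed, if
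$\sigma>\lambda^{1-q}$, then \eqref{eq:exponents} gives
$$
\lambda^d\sigma^{p-1}\geq\lambda^{d-(p-1)(q-1)}\geq1\;.
$$
So \eqref{eq:change} is negative for large $m$, which contradicts the
minimality of $\theta_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
If $\bX|_\Omega$ lies in the closure of $\cZ_r^\pm|_\Omega$ but not in
this set, the infimum at rank $r$ is zero and is not attained.
Conversely, suppose that these sets are closed, and take a minimizing
sequence. The penalties are bounded, and so is the sum of the components
on $\Omega$. After extraction, this sum converges on $\Omega$, some $k$
components have $\lambda\to\infty$, and the others converge. If $k=0$,
the limit is a minimizer. Otherwise, project the penalized factors of the
$k$ diverging components orthogonally onto the spaces $V_n$. A factor
$\ba$ moves by $O(\mu_n(\ba))$, so each of these components moves by
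$o(1)$, as in \eqref{eq:absolute}. Their sum therefore converges on
$\Omega$ to a point of the closed set $\cZ_k^\pm|_\Omega$. Any $k$
zero-penalty components representing this point, together with the
limits of the other components, form a minimizer.

Under (AC), there is a positive $\bE^*$ such that $\cZ_r^\pm$ consists of
the tensors $\bB\circ\bE^*$ with $\bB$ real of rank at most $r$. The
linear map $\bB|_S\mapsto(\bB\circ\bE^*)|_\Omega$ is injective. Hence
$\cZ_r^\pm|_\Omega$ is closed if and only if
$$
\mathcal{B}_r=\{\bB|_S:\operatorname{rank}\bB\leq r\}
$$
is closed. For $q\leq1$, we have $\mathcal{B}_r=\R^S$.

Let $q=2$. If the exchange property holds, $S$ is a union of rectangles
sharing no row and no column. Factorizations of the corresponding blocks
can be stacked, so $\mathcal{B}_r$ is the set of arrays whose blocks all
have rank at most $r$. This set is closed. If the exchange property
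fails, take $u$ from Lemma~\ref{lem:exchange}(ii). As $\tau\downarrow0$,
$\tau^u|_S$ tends to the indicator of a spanning proper subset of $S$. By
(F), this limit is not in $\mathcal{B}_1$.
\end{proof}

\end{document}
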